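# The $L_2$ Gain of a Sheared Diffusion: Sharp Bounds on the Degree and Order of LMI Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the conservatism of the LMI test of Shivakumar and Peet, up to absolute constants, on one family of two coupled parabolic PDEs. The family describes a scalar carried by Couette flow, with diffusivity $1/R$ and a fixed polynomial input and output profile. Its $L_2$ gain is bounded uniformly in $R$. We show that, for all degrees $d$ above an absolute constant, the LMI returns a bound comparable to $1+R/d^6$. Storage functions that also involve two spatial derivatives of the state improve this to $1+R^{1/3}/d^2$, and no further. Both therefore need degree $\Theta(R^{1/6})$ to come within a large constant factor of the gain. If monomials are replaced by arbitrary basis functions, the least semi-separable order of an $L_2$-bounded storage operator achieving such a factor is $\Theta(\log R\,\log\log R)$.

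## I. INTRODUCTION

Partial Differential Equations (PDEs) that combine transport with weak diffusion model the spread of heat and chemical species in a flow. An averaged measurement of such a system can decay long before the energy does, because shear moves the state to scales that the sensor cannot see. An accurate certificate of input-output performance must account for this mixing.

Shivakumar and Peet [1] gave a Linear Matrix Inequality (LMI) test for the $L_2$ gain of coupled linear PDEs, and found no significant conservatism in their experiments. We study this test on the system

$$
\begin{aligned}
\dot x(s,t)&=\begin{bmatrix}0&s\\-s&0\end{bmatrix}x(s,t)+\frac1R x_{ss}(s,t)+b(s)w(t),\\
y(t)&=\int_0^1 b(s)x(s,t)\,ds,\qquad b(s)=s^4(1-s)^4,\\
x(0,t)&=x(1,t)=0,\qquad x(s,0)=0,
\end{aligned}\tag{1}
$$

where $x,w,y$ take values in $\mathbb R^2$ and $R\ge16$. This is a variant of Example B.3 of [1], with skew-symmetric coupling in place of triangular coupling. The test searches for a storage function $\langle x,\mathcal Px\rangle$, where

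$$
(\mathcal Px)(s)=M(s)x(s)+\int_0^sN_1(s,\theta)x(\theta)\,d\theta+\int_s^1N_2(s,\theta)x(\theta)\,d\theta .\tag{2}
$$

We ask three questions.

1. **Degree:** What bound does the LMI give with monomials of degree $d$?
2. **Derivatives:** How much is gained by storage functions $\langle x_{ss},\mathcal Px_{ss}\rangle$?
3. **Basis:** How many products $f_k(s)g_k(\theta)$ must $N_1$ contain, if these functions may be chosen freely?

The framework of [1], [2] has since been extended to controller synthesis [3], to two spatial dimensions [4], and to Lyapunov functions of $x_{ss}$ [5]. Dissipation inequalities for shear flows were studied in [6]. These works give sufficient conditions and evaluate them on examples. We know of no earlier matching bounds on the degree or the number of terms needed to certify mixing.

Several of our tools are established. Monotone Fourier multipliers go back to positive-commutator methods [7] and are standard for Couette flow [8]. The derivative terms in Section VI form the usual hypocoercive functional [9], [10]. Products of logarithms are familiar from exponential sums [11] and from the singular values of Cauchy matrices [12]. Our lower bounds, however, must cover every feasible operator (2), with no assumption of translation invariance or bounded condition number.

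The mechanism is as follows. Shear moves a packet $e^{i\xi s}b(s)$ toward lower $\xi$ at unit speed. The storage must drop as the packet passes $\xi=0$, where it is observed. An operator (2) assigns the same storage to $\xi=+\infty$ and $\xi=-\infty$, so it must rise elsewhere, and only diffusion can pay for this rise. A kernel of degree $d$ resolves wavenumbers up to about $d^2$. The available fraction of the storage is thus about $\int_0^{d^2}\xi^2\,d\xi/R\approx d^6/R$.

Theorems 1 and 2 give the lower bounds. Theorem 3 constructs storage functions that match them, and Theorem 4 supplies the sum-of-squares (SOS) identities that the LMI requires. The answers to the three questions are collected in Theorem 5.

## II. NOTATION

The letters $c,C$ denote positive absolute constants, which may change between lines. We write $A\asymp B$ for $cB\le A\le CB$, and set $\nu=1/R$. The inner product of $L_2=L_2(0,1)$ and all Hermitian forms are conjugate-linear in the first argument. We write $V(x)=V(x,x)$, $x'=x_s$ and $X=H^2\cap H_0^1$.

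Functions on $[0,1]$ are extended by zero. We set $e_\xi(s)=e^{i\xi s}$ and $\hat k(\xi)=\int k(\tau)e^{-i\xi\tau}d\tau$. A *piecewise polynomial of degree $n$* vanishes outside $[-1,1]$ and is a polynomial of degree at most $n$ on each of $(-1,0)$ and $(0,1)$.

The operator on $L_2$ with kernel $k(s-\theta)$ is $\mathcal K_k$. For integrable $k$, we have $\|\mathcal K_k\|\le\|\hat k\|_\infty$ and $\langle v,\mathcal K_kv\rangle=\frac1{2\pi}\int\hat k|\hat v|^2$. With $(\mathcal Jv)(s)=\int_0^sv$ and $\Delta(\tau)=\max(1-|\tau|,0)$, comparison of kernels gives

$$
\langle v,\mathcal K_\Delta v\rangle=\|\mathcal Jv\|^2+\|\mathcal J^*v\|^2 .\tag{3}
$$

The set $\Pi_d$ consists of the operators (2) whose parameters are polynomials of total degree at most $d$, where $d\ge1$. It is closed under adjoints, and $\Pi_d\Pi_e\subset\Pi_{d+e+1}$. The cone $\Sigma_d$ consists of finite sums of operators $\mathcal Y^*\mathcal Y$ and $\mathcal Y^*s(1-s)\mathcal Y$ with $\mathcal Y\in\Pi_d$.

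A self-adjoint operator (2) has *order* at most $r$ if $M\in L_\infty$ and $N_1=\sum_{k=1}^rf_k(s)g_k(\theta)$ with $f_k,g_k\in L_2$. In the real system, $f_k$ is a column and $g_k$ is a row.

## III. THE SHEARED DIFFUSION IN THE SEMIGROUP FRAMEWORK

In this section, we put (1) in complex form and state the test. Identifying $\mathbb R^2$ with $\mathbb C$ gives

$$
\dot x=\mathcal Ax+bw,\qquad y=\langle b,x\rangle,\qquad \mathcal Ax=-isx+\nu x'' ,
$$

where $\mathcal A$ has domain $X$. Since $\operatorname{Re}\langle x,\mathcal Ax\rangle=-\nu\|x'\|^2$, the semigroup is contractive and exponentially stable. The gain is $\gamma_*=\sup_{\operatorname{Re}\lambda>0}|\langle b,(\lambda-\mathcal A)^{-1}b\rangle|$.

We say that a nonnegative quadratic form $V$ on $X$ *certifies* $\gamma>0$ if

$$
\gamma^2|w|^2-|y|^2-2\operatorname{Re}V(x,\mathcal Ax+bw)\ge0\tag{4}
$$

for all $w$ and all $x\in X$ with $\mathcal Ax\in X$. If $V$ is bounded on $L_2$, then (4) extends to all $x\in X$ by density in the graph norm. It is then the inequality of [1, Thm. 3].

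The *LMI of degree $d$* asks for $V(x)=\langle x,\mathcal Px\rangle$ with two properties:

- $\mathcal P-\varepsilon I\in\Sigma_d$ for some $\varepsilon>0$.
- The left side of (4) is a finite sum of terms $\|Uw+\Psi x''\|^2$ and $\|\sqrt{s(1-s)}\,\Psi x''\|^2$, where $U$ is constant and $\Psi\in\Pi_d$ has $M=0$.

This is [1, Thms. 6–8] with the monomial bases and weights of [2]. Its Gram matrices have $\Theta(d^2)$ rows. We denote the infimum of the feasible $\gamma$ by $\gamma_{\rm LMI}(d)$.

It suffices to treat Hermitian forms. Indeed, the system commutes with multiplication by $i$. If a real form $V$ certifies $\gamma$, then so does the Hermitian form $\frac12(V(x)+V(ix))$. Passing between the real and complex descriptions preserves degrees and at most doubles orders.

**Notation:** The dissipation of $V$ is $D(x)=-2\operatorname{Re}V(x,\mathcal Ax)$.

**Lemma 1.** *Suppose $V\ge0$ is Hermitian.*

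*A) $V$ certifies $\gamma$ if and only if*
$$D(x)\ge|y|^2+\gamma^{-2}|V(x,b)|^2.\tag{5}$$

*B) If $\gamma D(x)\ge|y|^2+|V(x,b)|^2$, then $\gamma V$ certifies $\gamma$.*

*C) We have $\gamma_*\ge c$, and every certified $\gamma$ is at least $\gamma_*$.*

*Proof.* Minimizing (4) over $w$ gives A, and A gives B. For C, put $x=(\lambda-\mathcal A)^{-1}b$ and $w=1$ in (4). This gives $|y|\le\gamma$. For $\lambda=1$, we also have $\operatorname{Re}y\ge\|x\|^2$ and $\|b\|^2=\langle(1-\mathcal A^*)b,x\rangle\le C\|x\|$. ∎

## IV. LOWER BOUNDS FOR POLYNOMIAL OPERATORS

In the previous section, we reduced certification to (5). We now test (5) on the packets $e_\xi b$. The first lemma makes precise the claim that degree $d$ resolves wavenumbers up to $d^2$. The classical polynomial inequalities we use are restated in the Appendix.

**Lemma 2.** *Suppose $k$ is a piecewise polynomial of degree $n\ge1$ and $\hat k$ is real. If $\alpha\ge0$ and $(\hat k)'\ge-\alpha$ for $|\xi|\le512n^2$, then $\|\hat k\|_\infty\le Cn^2\alpha$.*

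*Proof.* Let $\kappa=\|\hat k\|_\infty$ and $K=\|k\|_\infty$. By Markov's inequality, some unimodular multiple of $k$ has real part at least $K/2$ on an interval of length $1/(4n^2)$. Let $\Lambda$ be the tent function of height one on that interval. Since $\|\hat\Lambda\|_1=2\pi$,

$$K/(16n^2)\le\Big|\int k\Lambda\Big|\le\kappa .$$

For $|\xi|\ge512n^2$, repeated integration by parts and Markov's inequality give

$$|\hat k(\xi)|\le4K\sum_{j\ge0}\frac{(2n^2)^j}{|\xi|^{j+1}}\le\frac{8K}{|\xi|}\le\frac\kappa4 .$$

Thus $\hat k$ takes the value $\kappa$ or $-\kappa$ in $[-512n^2,512n^2]$. In either case it decreases by at least $3\kappa/4$ on a subinterval. Hence $3\kappa/4\le1024n^2\alpha$. ∎

**Notation:** For the rest of this section, $V(x)=\langle x^{(q)},\mathcal Px^{(q)}\rangle$, where $q\in\{0,2\}$ and $0\le\mathcal P\in\Pi_d$. For $T\ge1$, define the seminorm

$$\|f\|_T=\sup_{\xi\in\mathbb R}\,(1+|\xi|/T)^{-q}\,V(e_\xi f)^{1/2}.$$

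For $F\in C_c^\infty(\mathbb R)$, Fourier inversion and the triangle inequality give

$$\|Fb\|_T\le\frac{\|b\|_T}{2\pi}\int|\hat F(\zeta)|(1+|\zeta|/T)^q\,d\zeta .\tag{6}$$

The next lemma controls the diffusion term without any bound on $\|\mathcal P\|$.

**Lemma 3.** *Suppose $T\ge4(d+1)^2$. Then $\|b^{(j)}\|_T\le CT^j\|b\|_T$ for $j=1,2$.*

*Proof.* Fix a smooth $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. The function $b^{(j)}(s)(1-\chi(s)-\chi(1-s))$ is a fixed smooth multiple of $b$, so (6) covers it. By reflection, it remains to bound $\|s^k\chi\|_T$ for $4-j\le k\le8$.

Put $\psi(s)=s^k(\chi(s)-\chi(2s))$ and $\psi_\delta(s)=\psi(s/\delta)$. Then $\psi$ is supported in $[\frac18,\frac12]$, and

$$s^k\chi=\sum_{\delta=1,\frac12,\frac14,\dots}\delta^k\psi_\delta .$$

The series converges in $H^q$ because $k\ge q$. Also $\psi_\delta/b=\delta^{-4}F_\delta(s/\delta)$, where the functions $F_\delta(\sigma)=\psi(\sigma)\sigma^{-4}(1-\delta\sigma)^{-4}$, $0<\delta\le1$, form a bounded family in $C_c^\infty$. Therefore (6) gives

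$$\|\psi_\delta\|_T\le C\delta^{-4}\|b\|_T,\qquad 1/T\le\delta\le1 .\tag{7}$$

To treat smaller $\delta$, fix $\zeta\in\mathbb R$. Rescaling the integration variables in (2) shows that

$$p(\delta)=\delta^{2q-1}V(e_{\zeta/\delta}\psi_\delta)$$

is a polynomial in $\delta$ of degree at most $d+1$. By (7), $|p|\le CT^{9-2q}(1+|\zeta|)^{2q}\|b\|_T^2$ on $[1/T,1]$. Since $2(d+1)^2/T\le\frac12$, Markov's inequality extends this bound to $[0,1]$ at the cost of a factor of two. Taking $\zeta=\xi\delta$, we obtain

$$\|\psi_\delta\|_T\le CT^4(\delta T)^{1/2-q}\|b\|_T,\qquad \delta\le1/T .$$

Finally, $\delta^k\le\delta^{4-j}$ and $j+q\le4$, so summing over dyadic $\delta$ gives

$$\|s^k\chi\|_T\le C\|b\|_T\Big(\sum_{\delta\ge1/T}\delta^{-j}+T^j\sum_{\delta<1/T}(\delta T)^{9/2-j-q}\Big)\le CT^j\|b\|_T .\qquad∎$$

**Theorem 1.** *Suppose $0\le\mathcal P\in\Pi_d$.*

*A) If $\langle x,\mathcal Px\rangle$ certifies $\gamma$, then $\gamma\ge c(1+R/d^6)$.*

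*B) If $\langle x'',\mathcal Px''\rangle$ certifies $\gamma$, then $\gamma\ge c(1+R^{1/3}/d^2)$.*

*Proof.* Define $m(\xi)=V(e_\xi b)$. We first show that

$$m=p+\hat k,\tag{8}$$

where $p$ is a polynomial of degree at most $2q$ and $k$ is a piecewise polynomial of degree $d+17$.

For $f_1,f_2\in\{b,b',b''\}$, we have $\langle e_\xi f_1,\mathcal Pe_\xi f_2\rangle=\int Mf_1f_2+\hat k_{12}(\xi)$, where

$$k_{12}(\tau)=\int_0^{1-\tau}f_1(\theta+\tau)N_1(\theta+\tau,\theta)f_2(\theta)\,d\theta,\qquad 0<\tau<1,$$

and similarly for $\tau<0$. This kernel vanishes to order at least five at $\pm1$. The function $m$ is a linear combination of these expressions multiplied by powers $\xi^j$, $j\le2q$. Integrating by parts $j$ times leaves boundary terms only at $\tau=0$, and these are polynomials in $\xi$. This proves (8). Both summands are real, because $m$ is real and $\hat k\to0$ at infinity.

Set $T_0=512(d+17)^2$ and $\kappa=\|\hat k\|_\infty$. For $T\ge T_0$, set $\mu=\|b\|_T^2$. Since $D(b)>0$ by (5), we have $\mu\ge V(b)>0$. Now $\mathcal A(e_\xi b)=-\partial_\xi(e_\xi b)+\nu(e_\xi b)''$. The Cauchy–Schwarz inequality for $V$ and Lemma 3 give

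$$|m'(\xi)-D(e_\xi b)|\le C\nu T^2\mu,\qquad|\xi|\le T .\tag{9}$$

In particular, $m'\ge-C\nu T^2\mu$ on this interval.

Next, suppose $m(0)\ge c\mu$. The function $\varphi(\xi)=V(e_\xi b,b)$ satisfies $\varphi(0)=m(0)$. By (6), it also satisfies $|\varphi'|\le C\mu$ on $[0,1]$. Hence $|\varphi|\ge c\mu$ and $|\langle b,e_\xi b\rangle|\ge c$ on an interval $[0,c]$. There (5) gives $D(e_\xi b)\ge c\mu/\gamma$. Integrating (9) over $[0,1]$, we find that

$$m(0)\ge c\mu\quad\Longrightarrow\quad c\mu/\gamma\le m(1)-m(0)+C\nu T^2\mu .\tag{10}$$

A) Take $T=T_0$. By Lemma 1C, we may assume that $\nu T^3$ is below a small absolute constant. Here $p$ is constant, so (9) and Lemma 2 give $\kappa\le C\nu T^3\mu$. Consequently $m(0)\ge\mu-2\kappa\ge\mu/2$. Now (10) yields $1/\gamma\le C\nu T^3\le Cd^6/R$.

B) Take $T=\varepsilon R^{1/3}$, where the absolute constant $\varepsilon\le1$ is fixed below. By Lemma 1C, we may assume that $T_0/T$ is below a small absolute constant.

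On $[-T,T]$, the quartic $p$ is bounded by $16\mu+\kappa$, so $|p'|\le C(\mu+\kappa)/T$. Since $\nu T^2\le1/T$, (9) and Lemma 2 give $\kappa\le C(T_0/T)(\mu+\kappa)$. Hence

$$\kappa\le C(T_0/T)\mu .$$

On $[-T,0]$, (9) gives $0\le m\le m(0)+C\varepsilon^3\mu$. Every quartic satisfies $|p(\xi)|\le C(1+|\xi|/T)^4\max_{[-T,0]}|p|$ on $\mathbb R$. It follows that

$$\mu\le C\big(m(0)+\kappa+\varepsilon^3\mu\big),$$

with $C$ independent of $\varepsilon$. Fixing $\varepsilon$ small gives $m(0)\ge c\mu$. Now (10) yields $1/\gamma\le CT_0/T\le Cd^2/R^{1/3}$. ∎

## V. LOWER BOUNDS FOR ARBITRARY BASIS FUNCTIONS

Theorem 1 relies on polynomial inequalities, whereas the parameterization of positive operators in [1] allows any basis. In this section, we use only one property of an operator of order $r$: for every $a\in(0,1)$, its block from $L_2(0,a)$ to $L_2(a,1)$ has rank at most $r$. We call this *off-diagonal rank* at most $r$.

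The first step is to bound the norm of the operator by taking a parallel sum [13] with the energy.

**Lemma 4.** *Suppose a bounded $\mathcal P\ge0$ has off-diagonal rank at most $r$, and $\langle x,\mathcal Px\rangle$ certifies $\gamma$. Then*
$$\tilde{\mathcal P}=\gamma I-\gamma^2(\mathcal P+\gamma I)^{-1}$$
*has off-diagonal rank at most $r$ and satisfies $0\le\tilde{\mathcal P}\le\gamma I$. Moreover, $-2\operatorname{Re}\langle x,\tilde{\mathcal P}\mathcal Ax\rangle\ge\frac12|y|^2$ for all $x\in X$.*

*Proof.* The rank bound follows from the block inversion formula. The operator bounds follow from

$$\langle x,\tilde{\mathcal P}x\rangle=\min_{x_1+x_2=x}\ \langle x_1,\mathcal Px_1\rangle+\gamma\|x_2\|^2 .$$

Write $y_j=\langle b,x_j\rangle$ and consider

$$\dot x_1=\mathcal Ax_1+by_2/\gamma,\qquad\dot x_2=\mathcal Ax_2-by_2/\gamma .$$

Then $x=x_1+x_2$ solves $\dot x=\mathcal Ax$. For classical solutions, (4) gives

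$$\frac d{dt}\big(\langle x_1,\mathcal Px_1\rangle+\gamma\|x_2\|^2\big)\le-|y_1|^2-|y_2|^2\le-\tfrac12|y|^2 .$$

The integrated inequality extends to all initial data in $L_2\times L_2$. Starting from the minimizing pair, we find that $\langle x,\tilde{\mathcal P}x\rangle$ decreases by at least $\frac12\int_0^t|y|^2$ in time $t$. For $x(0)\in X$, we may differentiate at $t=0$. ∎

**Theorem 2.** *Suppose a bounded $\mathcal P\ge0$ has off-diagonal rank at most $r$, and $\langle x,\mathcal Px\rangle$ certifies $\gamma$. Then*
$$\gamma\ge c\,\log R\;\exp(-Cr/\log R).$$

*Proof.* Let $L=\lfloor\frac15\log R\rfloor$. By Lemma 1C, we may assume $L\ge6$. Define

$$Q(x)=\langle x,i(\tilde{\mathcal P}s-s\tilde{\mathcal P})x\rangle+2\gamma\nu\|x''\|^2 .$$

Since $\|x\|\le\|x''\|$ on $X$, Lemma 4 gives $Q(x)\ge\frac12|\langle b,x\rangle|^2$. We compare $Q$ on functions that are even and odd about a point $a\in[\frac38,\frac58]$.

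*1) Reflection.* For $f\in C_c^\infty(0,\frac18)$ and $\lambda\ge0$, put $f^\pm_\lambda(s)=e^{-\lambda|s-a|}f(\pm(s-a))$. Define the nonnegative forms

$$E_a(f)=\int_0^\infty Q(f_\lambda^++f_\lambda^-)\,d\lambda,\qquad O_a(f)=\int_0^\infty Q(f_\lambda^+-f_\lambda^-)\,d\lambda .$$

The supports of $f_\lambda^+$ and $f_\lambda^-$ are disjoint, so

$$Q(f_\lambda^+,f_\lambda^-)=i\frac d{d\lambda}\langle f_\lambda^+,\tilde{\mathcal P}f_\lambda^-\rangle .$$

Therefore $E_a(f)-O_a(f)=4\operatorname{Im}\langle f_0^+,\tilde{\mathcal P}f_0^-\rangle$. By the rank bound, $E_a=O_a$ on a subspace of codimension at most $r$.

*2) The even form is large.* Fix an integer $\ell\ge1$. Let $\phi\ge0$ be a fixed smooth bump, rescaled to have integral one and support in $[-\frac1{4\ell},\frac1{4\ell}]$. Put

$$f_j(u)=u^{-1/2}\phi(\log u+j/\ell),\qquad u_j=e^{-j/\ell}.$$

We use the indices $3\ell\le j<L\ell$. Then $f_j$ is supported in $(0,\frac18)$, and $u_j\ge R^{-1/5}$. Consider the Carleman form

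$$H(f)=\int_0^\infty\Big|\int e^{-\lambda u}f(u)\,du\Big|^2d\lambda=\iint\frac{\overline{f(u)}f(u')}{u+u'}\,du\,du' .$$

The substitution $u=e^t$ turns it into convolution with $\frac12\operatorname{sech}(t/2)$. For $f=\sum\alpha_jf_j$, this gives

$$H(f)=\frac12\int\Big|\sum_j\alpha_je^{i\zeta j/\ell}\Big|^2|\hat\phi(\zeta)|^2\operatorname{sech}(\pi\zeta)\,d\zeta\ge e^{-\pi^2\ell}\sum_j|\alpha_j|^2 .\tag{11}$$

Here we kept only $|\zeta|\le\pi\ell$, where $|\hat\phi|^2\ge\frac12$.

Let $B(u)=b(a+u)+b(a-u)$, so that $E_a(f)\ge\frac12H(Bf)$ and $B(0)\ge c$. With $W_a(f)=H((B-B(0))f)$, we obtain

$$H\le C(E_a+W_a),\qquad\sum_jW_a(f_j)\le C\sum_ju_j^2\le C\ell .\tag{12}$$

*3) The odd form has small trace for some $a$.* Fix $\chi\in C_c^\infty(0,1)$ equal to one on $[\frac14,\frac34]$, and put $\omega(\xi)=Q(\chi e_\xi)\ge0$. The first term of $Q(\chi e_\xi)$ is the derivative in $\xi$ of $\langle\chi e_\xi,\tilde{\mathcal P}\chi e_\xi\rangle$. Hence $\int_{-T}^T\omega\le C\gamma(1+\nu T^5)$ for $T\ge1$. Summing over dyadic intervals gives

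$$\int\omega(\xi)\,(1+R^{-1/5}|\xi|)^{-6}\,d\xi\le C\gamma .\tag{13}$$

For $o\in C_c^\infty(-\frac18,\frac18)$, positivity of $Q$ and Plancherel's theorem in the variable $a$ give

$$\int_{3/8}^{5/8}Q(o(\cdot-a))\,da\le\int_{\mathbb R}Q(\chi\,o(\cdot-a))\,da=\frac1{2\pi}\int|\hat o|^2\omega .$$

We apply this to $o_{j,\lambda}(u)=\operatorname{sgn}(u)e^{-\lambda|u|}f_j(|u|)$. By scaling, $\int_0^\infty|\hat o_{j,\lambda}(\xi)|^2d\lambda=\Omega(u_j\xi)$, where

$$\Omega(\zeta)=\int_0^\infty|\hat o_{0,\lambda}(\zeta)|^2d\lambda\le C\ell^6\min(\zeta^2,\zeta^{-6}).$$

The bound $\zeta^2$ uses oddness, and the bound $\zeta^{-6}$ uses three integrations by parts. The integral in $\lambda$ converges because $f_0$ is supported in $u\ge\frac12$.

Summing the geometric series gives $\sum_j\Omega(u_j\xi)\le C\ell^7(1+R^{-1/5}|\xi|)^{-6}$. By (13), some $a$ therefore satisfies

$$\sum_jO_a(f_j)\le C\ell^7\gamma .\tag{14}$$

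*4) Counting dimensions.* For this $a$, we have $E_a=O_a$ on a space of coefficient vectors $(\alpha_j)$ of dimension at least $(L-3)\ell-r$. Sum (11) and the first inequality of (12) over an orthonormal basis of that space. The trace of a nonnegative form on a subspace is at most its full trace. Thus (12), (14) and $\gamma\ge c$ give

$$\big((L-3)\ell-r\big)e^{-\pi^2\ell}\le C\ell^7\gamma .$$

For $\ell=\lceil2r/L\rceil+1$, the first factor is at least $L/2$, and the theorem follows. ∎

## VI. CONSTRUCTION OF STORAGE FUNCTIONS

In this section, we match the bounds of Sections IV and V. Each construction perturbs the energy by a truncated Hilbert transform. Throughout, $v=bx$.

**Lemma 5.** *Suppose $\eta\in L_1(\mathbb R)$, and $\hat\eta$ is real and bounded by an absolute constant. Let*
$$V(x)=\|x\|^2+\epsilon\langle v,\mathcal K_\eta v\rangle,\qquad0<\epsilon\le c .$$
*Then $V(x)\ge\frac12\|x\|^2$, and for all $x\in X$,*
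$$D(x)\ge\tfrac32\nu\|x'\|^2+\epsilon\langle v,\mathcal K_{-i\tau\eta}v\rangle,\tag{15}$$
$$|y|^2+|V(x,b)|^2\le C\langle v,\mathcal K_\Delta v\rangle .\tag{16}$$

*Proof.* The first claim follows from $\|\mathcal K_\eta\|\le C$. Since $v\in H_0^1$, we have $(\mathcal K_\eta v)'=\mathcal K_\eta v'$. Integration by parts gives

$$D(x)=2\nu\|x'\|^2+\epsilon\langle v,\mathcal K_{-i\tau\eta}v\rangle+2\epsilon\nu\operatorname{Re}\big(\langle\mathcal K_\eta v,b'x'\rangle+\langle\mathcal K_\eta v',bx'\rangle\big).$$

The last term has modulus at most $C\epsilon\nu\|x'\|^2$, which proves (15).

Next, $\mathcal Jv+\mathcal J^*v$ is the constant function $y$. The function $z=1+\epsilon\mathcal K_\eta b^2$ satisfies $\|z\|_{H^1}\le C$, and

$$V(b,x)=\langle z,v\rangle=\overline{z(0)}\,y+\langle z',\mathcal J^*v\rangle .$$

Now (16) follows from (3). ∎

**Theorem 3.** *Let $n\ge1$ be an integer.*

*A) There exists a coercive $\mathcal P\in\Pi_{Cn}$ such that $\langle x,\mathcal Px\rangle$ certifies $C(1+R/n^6)$.*

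*B) There exists $0\le\mathcal P\in\Pi_{Cn}$ such that $\langle x'',\mathcal Px''\rangle$ certifies $C(1+R^{1/3}/n^2)$.*

*C) There exists a coercive $\mathcal P$ of order at most $C\log R\log\log R$ such that $\langle x,\mathcal Px\rangle$ certifies an absolute constant.*

*Proof.* A) Define a polynomial $F$ of degree $n-1$ by

$$F(1-\cos\alpha)=\frac{1-\cos n\alpha}{n^2(1-\cos\alpha)} .$$

Then $F(0)=1$, and $0\le F(\tau)\le\min(1,2/(n^2\tau))$ on $(0,2]$. Put $g(\tau)=-\frac12\tau^2F(|\tau|)^4$ on $[-1,1]$. This function is $C^2$, with $g''(0)=-1$. Direct integration and the $L_1$ Markov inequality give, on $(-1,1)$,

$$\|g\|_1\le Cn^{-6},\qquad\|g''\|_1\le Cn^{-2},\qquad\|g'''\|_1\le C .$$

Define

$$\eta(\tau)=i\,\frac{\Delta(\tau)+g''(\tau)}\tau,\qquad0<|\tau|\le1,$$

and extend $g$ and $\eta$ by zero. The numerator vanishes at $0$, so $\eta$ is a piecewise polynomial of degree $4n$. Moreover,

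$$\hat\eta(\xi)=2\int_0^1(\Delta+g'')(\tau)\,\frac{\sin\xi\tau}\tau\,d\tau .$$

This is uniformly bounded, because the sine integral is bounded and $\Delta+g''$ has variation at most $C$. Thus Lemma 5 applies. Integrating by parts in both variables gives $\langle v,\mathcal K_{g''}v\rangle=-\langle v',\mathcal K_gv'\rangle$. Hence

$$D(x)\ge\big(\tfrac32\nu-C\epsilon n^{-6}\big)\|x'\|^2+\epsilon\langle v,\mathcal K_\Delta v\rangle .$$

Take $\epsilon=c\min(1,\nu n^6)$. By (16) and Lemma 1B, $\gamma V$ certifies $\gamma=C/\epsilon$.

B) We add to the same $V$ the hypocoercive term

$$V_1(x)=\tfrac14\big(\nu^{2/3}\|x'\|^2+\nu^{1/3}\operatorname{Im}\langle x,x'\rangle\big)\ge-\tfrac1{16}\|x\|^2 .$$

When $x$ and $\mathcal Ax$ lie in $X$, its dissipation $D_1$ satisfies

$$
\begin{aligned}
4D_1(x)&=2\nu^{5/3}\|x''\|^2+2\nu^{2/3}\operatorname{Im}\langle x,x'\rangle+\nu^{1/3}\|x\|^2-2\nu^{4/3}\operatorname{Im}\langle x'',x'\rangle\\
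&\ge\tfrac12\nu^{1/3}\|x\|^2-\tfrac52\nu\|x'\|^2 .
\end{aligned}
$$

This time we use $|\langle v,\mathcal K_{g''}v\rangle|\le Cn^{-2}\|x\|^2$ and take $\epsilon=c\min(1,\nu^{1/3}n^2)$. Then (15) gives

$$D(x)+D_1(x)\ge\epsilon\langle v,\mathcal K_\Delta v\rangle+\tfrac1{16}\nu^{1/3}\|x\|^2 .$$

Moving derivatives onto $b$ shows that $|V_1(x,b)|\le C\nu^{1/3}\|x\|$. So Lemma 1B applies to $V+V_1$ with $\gamma=C/\epsilon$. This form has the required type, because $x$ and $x'$ are obtained from $x''$ by the Dirichlet Green's function and its derivative.

C) Let $L=\lceil\log R\rceil$. For an integer $\ell\ge1$, put

$$S(t)=\frac1\ell\sum_{k\ge0}\operatorname{sech}(t-k/\ell).$$

Then $0\le S\le C$ and $|S'(t)|\le4e^t$.

For $t\le0$, every term of $S'$ is nonnegative, and the terms with $\ell\le k<2\ell$ give $S'(t)\ge ce^t$. For $t>0$, Poisson summation shows that the corresponding sum over all $k\in\mathbb Z$ has modulus at most $Ce^{-\ell}$. Its terms with $k<0$ are negative, with total at most $-ce^{-t}$. Therefore

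$$S'(t)\ge ce^{-|t|}-Ce^{-\ell}\mathbf 1_{t>0}.\tag{17}$$

Define an odd function $h$ by

$$h(e^t)=S(t)+\frac1L\sum_{j=1}^LS(t-j)-2S(t-L).$$

For $0<t\le L$, some $j$ lies within distance one of $t$. By (17), the middle term then contributes at least $c/L-Ce^{-\ell}$ to the derivative in $t$. For $\ell=\lceil\log L+C\rceil$, the term $c/L$ absorbs all the errors of size $e^{-\ell}$. For $t>L$, these errors are at most $Ce^{t-L}$, and for $t\le0$ they are absent. Hence

$$h'(\xi)\ge\frac c{1+\xi^2}-Ce^{-L}\ge c\hat\Delta(\xi)-C\nu .$$

In the definition of $h$, the terms centered at $k/\ell\ge L$ cancel. With $\lambda_k=e^{k/\ell}$ and suitable real $\alpha_k$, we thus have $h=\hat\eta$, where

$$h(\xi)=\sum_{k=0}^{L\ell-1}\frac{2\alpha_k\lambda_k\xi}{\lambda_k^2+\xi^2},\qquad\eta(\tau)=i\operatorname{sgn}(\tau)\sum_{k=0}^{L\ell-1}\alpha_k\lambda_ke^{-\lambda_k|\tau|}.$$

Apply Lemma 5 to this $\eta$. The resulting operator has order at most $L\ell$. The transform of $-i\tau\eta$ is $h'$, so (15) gives $D(x)\ge c\epsilon\langle v,\mathcal K_\Delta v\rangle$ when $\epsilon$ is a small absolute constant. Now (16) and Lemma 1B complete the proof. ∎

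## VII. ENFORCING POSITIVITY OF CONVOLUTION OPERATORS

Theorem 3A proves an operator inequality, while the LMI requires an SOS identity. We now show that this costs only a constant factor in the degree.

**Theorem 4.** *Suppose $k$ is a piecewise polynomial of degree $n\ge1$ with $k(-\tau)=\overline{k(\tau)}$. Let $k_+$ be the polynomial that equals $k$ on $(0,1)$. If $\|\hat k\|_\infty\le\kappa$ and $|k_+|\le\kappa$ on $[\frac12,\frac32]$, then*
$$8\kappa I\pm\mathcal K_k\in\Sigma_{Cn}.$$

*Proof.* It suffices to treat the minus sign. The polynomial operators (2) with $M=0$ and $N_1=N_2$ form a two-sided ideal $\mathcal F$. We write $\equiv$ for equality modulo $\mathcal F$.

Put $\mathcal Z=\frac i2(\mathcal J-\mathcal J^*)$, which is self-adjoint. Since $\mathcal J+\mathcal J^*\in\mathcal F$, we have $\mathcal J\equiv-i\mathcal Z$. The kernel of $\mathcal J^{j+1}$ is $(s-\theta)^j/j!$ for $\theta<s$. Hence $\mathcal K_k\equiv p(\mathcal Z)$, where

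$$p(z)=2\operatorname{Re}\sum_jk_+^{(j)}(0)(-iz)^{j+1},\qquad z\in\mathbb R .$$

The coefficient bound in the Appendix gives $|k_+^{(j)}(1)|\le(2n)^j\kappa$. For $|\xi|\ge a:=4n$, integration by parts therefore gives

$$|\hat k(\xi)-p(1/\xi)|\le2\kappa\sum_j(2n)^j|\xi|^{-j-1}\le\kappa .$$

Thus $2\kappa-p\ge0$ on $[-1/a,1/a]$.

Next we show that $I-a^2\mathcal Z^2\in\Sigma_{Cn}+\mathcal F$. Let $\sigma=2s-1$. From $[s,\mathcal J]=\mathcal J^2$, we get $[\sigma,\beta(\mathcal Z)]\equiv-2i\mathcal Z^2\beta'(\mathcal Z)$ for every real polynomial $\beta$. As in the IMS localization formula [14], expanding $[\beta,[\beta,\sigma^2]]$ gives

$$\beta\sigma^2\beta\equiv\tfrac12(\beta^2\sigma^2+\sigma^2\beta^2)+4\mathcal Z^4(\beta')^2,$$

where polynomials are evaluated at $\mathcal Z$. Define real polynomials by

$$\beta_1+i\beta_2=(1+iaz)^a,\qquad\rho=(1+t)^{a/2},\qquad t=a^2z^2 .$$

Then $\beta_1^2+\beta_2^2=\rho^2$, so

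$$\beta_1(1-\sigma^2)\beta_1+\beta_2(1-\sigma^2)\beta_2+\rho\sigma^2\rho\equiv\Phi(\mathcal Z),$$

where

$$\Phi=\rho^2-4z^4\big((\beta_1')^2+(\beta_2')^2-(\rho')^2\big)=(1+t)^{a-2}(1+3t)(1-t).$$

Since $1-\sigma^2=4s(1-s)$, this shows that $\Phi(\mathcal Z)\in\Sigma_{Cn}+\mathcal F$. Furthermore,

$$1-t-2^{-a}\Phi=(1-t)\big(1-2^{-a}(1+t)^{a-2}(1+3t)\big)$$

is nonnegative for $t\ge0$, because both factors decrease and vanish at $t=1$. It is therefore a sum of squares in $z$, which proves the claim.

By the Markov–Lukács theorem applied to $2\kappa-p$, we now have

$$\mathcal W:=2\kappa I-\mathcal K_k=\mathcal S+\mathcal G,\qquad\mathcal S\in\Sigma_{Cn},\quad\mathcal G\in\mathcal F .$$

It remains to remove $\mathcal G$, whose degree is $O(n)$. Let $\mathcal E$ be the orthogonal projection onto the complement of the polynomials of that degree. Then $\mathcal E\mathcal W\mathcal E=\mathcal E\mathcal S\mathcal E\in\Sigma_{Cn}$.

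The operator $\mathcal G_1=\mathcal W-\mathcal E\mathcal W\mathcal E$ is self-adjoint and lies in $\mathcal F$. It has degree $O(n)$ and norm at most $6\kappa$. Diagonalizing it on its range, which consists of polynomials, gives $(6\kappa I+\mathcal G_1)^{1/2}\in\Pi_{Cn}$. Hence

$$8\kappa I-\mathcal K_k=\mathcal E\mathcal S\mathcal E+(6\kappa I+\mathcal G_1)\in\Sigma_{Cn}.\qquad∎$$

## VIII. CONSERVATISM OF THE SOS FORMULATION

We now combine Sections IV–VII to answer the questions of the Introduction.

**Theorem 5.** *There exist absolute constants $d_0$ and $\Gamma_0$ such that the following hold for System (1), for all $R\ge16$ and $d\ge d_0$.*

1. *We have $\gamma_*\asymp1$ and $\gamma_{\rm LMI}(d)\asymp1+R/d^6$.*
2. *The infimum of the values certified by forms $\langle x_{ss},\mathcal Px_{ss}\rangle$ with $0\le\mathcal P\in\Pi_d$ is $\asymp1+R^{1/3}/d^2$.*
3. *For each fixed $\Gamma\ge\Gamma_0$, the least order of a coercive $\mathcal P$ for which $\langle x,\mathcal Px\rangle$ certifies $\Gamma$ is $\Theta(\log R\log\log R)$ as $R\to\infty$.*
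4. *For each fixed $\Gamma\ge\Gamma_0$, the system with output $\Gamma w-y$ is passive. The least degree at which the passivity LMI of [1] proves this is $\Theta(R^{1/6})$ as $R\to\infty$.*

*Proof.* Lemma 1C and Theorem 3 give $\gamma_*\asymp1$. Part 2 follows from Theorems 1B and 3B. Part 3 follows from Theorems 2 and 3C.

For Part 1, the lower bound is Theorem 1A, since $\Sigma_d\subset\Pi_{Cd}$. For the upper bound, we check that the storage function of Theorem 3A satisfies the LMI of degree $Cn$.

Theorem 4 applies to $\Delta$ with $\kappa=1$, to $g$ with $\kappa=Cn^{-6}$, and to $\eta$ with $\kappa=C$. Indeed, $|g_+|\le Cn^{-8}$ on $[\frac12,\frac32]$, and Markov's inequality gives $|g_+''|\le Cn^{-4}$ there. In particular,

$$\tfrac12I+\epsilon b\mathcal K_\eta b=\epsilon b(CI+\mathcal K_\eta)b+\big(\tfrac12-C\epsilon b^2\big)\in\Sigma_{Cn},$$

which gives the coercivity condition.

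For forms on $X$, write $A\preceq B$ if $B-A=\langle x',\mathcal Sx'\rangle$ with $\mathcal S\in\Sigma_{Cn}$. Let $f,f_1$ be images of $x'$ under polynomial operators of degree $O(n)$, with scalars regarded as constant functions. Let $p$ be a polynomial of degree $O(n)$, and let $k\in\{\Delta,g,\eta\}$. Then

$$
\begin{gathered}
\pm2\operatorname{Re}\langle f,\mathcal K_kf_1\rangle\preceq8\kappa(\|f\|^2+\|f_1\|^2),\qquad\|x\|^2\preceq8\|x'\|^2,\\
\|pf\|^2\preceq\|p\|_\infty^2\|f\|^2,\qquad|\langle p,f\rangle|^2\preceq\|p\|^2\|f\|^2,\qquad\|f+f_1\|^2\preceq2\|f\|^2+2\|f_1\|^2 .
\end{gathered}
$$

The first relation is Theorem 4 applied to $f\pm f_1$. The second follows from $x=\mathcal Jx'$, (3) and Theorem 4. The others follow from the Markov–Lukács theorem, orthogonal projection onto $p$, and the parallelogram law.

Every estimate of a form in Lemma 5 and Theorem 3A is a combination of these five relations. Hence $\gamma D-|y|^2-|V(x,b)|^2\succeq0$ for $\gamma=C/\epsilon$. The left side of (4) for $\gamma V$ equals

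$$|\gamma w-V(b,x)|^2+\big(\gamma D(x)-|y|^2-|V(x,b)|^2\big).$$

This has the form required by the LMI, because $x'$ is obtained from $x''$ by a polynomial operator with $M=0$. Taking $n=\lfloor d/C\rfloor$ proves Part 1.

For Part 4, the passivity LMI replaces $\gamma^2|w|^2-|y|^2$ in (4) by $2\operatorname{Re}\bar w(\Gamma w-y)$. Take $n=\lceil R^{1/6}\rceil$ above, so that $\gamma\le\Gamma_0$. The passivity expression for $V$ equals $\gamma^{-1}$ times the gain expression for $\gamma V$, plus

$$\gamma^{-1}|\gamma w-y|^2+2(\Gamma-\gamma)|w|^2 .$$

This proves passivity and the upper bound on the degree.

Conversely, suppose a form $V_0$ passes the passivity test, and put $V=V_0+\|\cdot\|^2$. Then $D(x)\ge|V(x,b)|^2/(2\Gamma)$. In the proof of Theorem 1A, we now have $\mu\ge\|b\|^2$. Thus $|\varphi|\ge c\mu$ again implies $D(e_\xi b)\ge c\mu/\Gamma$, and (10) holds with $\Gamma$ in place of $\gamma$. The rest of that proof gives $d^6\ge cR/\Gamma$. ∎

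These results are consistent with the experiments in [1]. Examples 1, B.1 and B.2 there have a negative self-adjoint $\mathcal A$ and equal input and output profiles $b$. For such systems, $\gamma_*=\langle b,(-\mathcal A)^{-1}b\rangle$ and $|y|^2\le\gamma_*\langle x,-\mathcal Ax\rangle$. By (5), the constant operator $\mathcal P=\gamma_*I$ is already an optimal storage operator.

## IX. CONCLUSIONS

We determined, up to absolute constants, the bound returned by the LMI of [1] on a sheared diffusion whose gain is uniformly bounded. At any fixed degree, the bound grows at least linearly in $R$. Keeping it bounded takes degree $\Theta(R^{1/6})$, and hence Gram matrices with $\Theta(R^{1/3})$ rows. Neither an exact positivity test nor a storage function of $x_{ss}$ lowers this degree exponent.

A change of basis does help. The kernel needs only $\Theta(\log R\log\log R)$ exponential terms, and no other basis improves on this by more than a constant factor. This last result counts terms in the storage operator. We have not bounded the size of an LMI that verifies it, and we have not optimized the constants.

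## APPENDIX

The following classical results are used in Sections IV and VI–VIII. In each, $p$ is a polynomial of degree at most $n$, where $n\ge1$.

1. **Markov's inequality** [15]. On an interval of length one, $\|p'\|_\infty\le2n^2\|p\|_\infty$.
2. **The $L_1$ Markov inequality** [16]. On an interval of length one, $\|p'\|_1\le Cn^2\|p\|_1$.
3. **V. Markov's coefficient bound** [15]. For every $j\ge0$, $|p^{(j)}(0)|\le n^j\max_{[-1,1]}|p|$.
4. **The Markov–Lukács theorem** [17, §1.21]. If $p$ is real and nonnegative on $[\alpha,\beta]$, then $p(z)=\sigma_0(z)+(z-\alpha)(\beta-z)\sigma_1(z)$. Here $\sigma_0$ and $\sigma_1$ are sums of squares of real polynomials, and have degree at most $n+1$.
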